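# A non-monotone heavy-ball type curve search method can be as slow as the subgradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the non-monotone version of the heavy-ball type curve search method proposed by Donnini and Mansueto for smooth convexly constrained optimization. They left open whether all its accumulation points are stationary. We show that this fails on a one-dimensional strongly convex problem, even for their spectral algorithm with the parameters reported in their experiments and a small first steplength. For that algorithm, with memory $M\ge4$ and Armijo constant $\sigma\le1/10$, reaching an $\epsilon$-optimal point can take order $M/(\sigma\epsilon)$ iterations on smooth strongly convex problems and order $M/(\sigma\epsilon^2)$ on smooth convex ones. We prove matching upper bounds for projected gradient directions on compact sets, provided the search curves are feasible on a common initial interval. Under the same proviso, and for gradient-related directions that vanish at stationary points, all accumulation points are stationary if the momentum stays below a threshold determined by the level sets. When the directions and the other parameters are free, this threshold is sharp for every convex problem with a unique minimizer.

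**AMS classification:** 90C25; 90C30; 90C60

## 1. Introduction

We consider optimization problems of the form
$$
\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,m\},\tag{1}
$$
where $f$ and the $g_i$ are continuously differentiable, the $g_i$ are convex, and $\Omega$ is nonempty and compact. We write $f^\star$ for the optimal value and $\Pi_\Omega$ for the projection onto $\Omega$. Given the iterates $\{x_k\}$ of an algorithm, $N_\epsilon$ is the first index $k$ with $f(x_k)-f^\star\le\epsilon$.

A standard tool for (1) is the spectral projected gradient method `SPG` [3]. It uses the non-monotone rule of Grippo, Lampariello and Lucidi [11], which compares a trial value with the largest of the last $M+1$ objective values. Without momentum, this relaxation preserves the classical rates. Dai [6] proved R-linear convergence for unconstrained strongly convex problems. For a proximal gradient method, Hager, Phan and Zhang [12] proved an $O(1/k)$ rate in the convex case and an R-linear rate in the strongly convex case.

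Recent analyses under the Kurdyka–Łojasiewicz property [16, 18] use a decrease term that controls the length of the step, or assume that the steps vanish. The momentum method of Lapucci and Scuppa [14] has such a term, and all its accumulation points are stationary.

The curve search of Donnini, Lapucci and Mansueto [7] globalizes Polyak's heavy-ball method [17] differently: its decrease term ignores the momentum. Donnini and Mansueto [8] extend it to problem (1) and develop a spectral version, `SCS`, whose non-monotone variant performs best in most of their tests. In the non-monotone case, [8, Proposition 4.2] asserts only that one accumulation point is stationary. In [7, Proposition 5], all of them are shown to be stationary if the step is bounded in terms of its gradient-related part, a property that heavy-ball steps need not have. The authors of [8, Section 4.1] expect that their result can be strengthened to match the monotone case, and leave this as future work.

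Here, we determine how far it can be strengthened.

(i) It cannot be strengthened without a further hypothesis. With the parameters reported in [8] and a small first steplength, `SCS` can have nonstationary accumulation points on a strongly convex problem in one variable. The same holds for the basic method with any constant steplength, any positive momentum, $M\ge2$ and small $\sigma$.

(ii) The failure also slows down the best iterate. For both methods, $N_\epsilon$ can be of order $M/(\sigma\epsilon)$ on strongly convex problems of bounded condition number, and of order $M/(\sigma\epsilon^2)$ on convex problems with Lipschitz gradient. In $\epsilon$, these are the orders that the subgradient method attains without smoothness [4, Chapter 3]. Under a uniform feasibility assumption on the curves, we prove that they are exact in $M$, $\sigma$ and $\epsilon$.

(iii) We define a number $\beta^\star$ that depends only on the problem. Under the same feasibility assumption and a standard condition on the directions, a momentum bound smaller than $\beta^\star$ makes every accumulation point stationary, even if $f$ is nonconvex. On every convex problem with a unique minimizer, any larger momentum fails for some admissible directions and parameters.

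Cycles of the pure heavy-ball method on strongly convex functions are well known, from the example of Lessard, Recht and Packard [15] to the systematic constructions in [9, 10, 13]. From these works, and from the nonconvex lower bounds of Cartis, Gould and Toint [5], we borrow the idea of prescribing the iterates and then interpolating a function.

An exact cycle is of no use here, because the curve search rejects it. We use a family of cycles through the minimizer in which the largest objective value immediately follows the smallest. The momentum produces the uphill step, and the decrease required at that step is almost zero. The iterates can then drift along the family as slowly as the acceptance rule allows.

The paper proceeds as follows. Section 2 recalls the method. Section 3 contains the examples and Section 4 the matching upper bounds. Section 5 studies the threshold $\beta^\star$, and Section 6 concludes.

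## 2. Preliminaries

A point $z\in\Omega$ is *stationary* if $\nabla f(z)^\top(x-z)\ge0$ for all $x\in\Omega$. At a nonstationary iterate $x_k\in\Omega$, the method chooses a direction $d_k$ such that
$$
x_k+d_k\in\Omega,\qquad \Delta_k:=-\nabla f(x_k)^\top d_k>0.
$$

**Definition 2.1** ([2, Section 2.2.1]). The directions are *gradient-related* if $\liminf\Delta_k>0$ along every subsequence of iterates converging to a nonstationary point.

The usual requirement that the directions be bounded holds because $\Omega$ is compact. The main example is given by the *projected gradient directions*
$$
d_k=\Pi_\Omega[x_k-\eta_k\nabla f(x_k)]-x_k,\qquad 0<\eta_{\min}\le\eta_k\le\eta_{\max}.\tag{2}
$$

### 2.1. The Non-monotone Curve Search Method

Fix $\alpha>0$, a momentum bound $B\ge0$, a memory $M\ge0$, numbers $\sigma,\delta,\tilde t\in(0,1)$ and tolerances $\varepsilon_k\ge0$. Let $v_k=x_k-x_{k-1}$, with $v_0=0$. Iteration $k$ of the method of [8] consists of three steps.

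1. Choose $d_k$ and set $s_k=a_kd_k+b_kv_k$, with $a_k=\alpha$ and $b_k\in[0,B]$.
2. If $k=0$, or if some $i$ satisfies both $g_i(x_k+\tilde td_k)\ge-\varepsilon_k$ and $g_i(x_k+s_k)>0$, reset $(a_k,b_k)=(1,0)$, so that $s_k=d_k$.
3. Let $\gamma_k(t)=x_k+td_k+t^2(s_k-d_k)$. Set $x_{k+1}=\gamma_k(t_k)$, where $t_k$ is the largest $t\in\{1,\delta,\delta^2,\dots\}$ such that $\gamma_k(t)\in\Omega$ and
$$
f(\gamma_k(t))\le R_k-\sigma t\Delta_k,\qquad R_k=\max_{0\le j\le\min\{k,M\}}f(x_{k-j}).\tag{3}
$$

The *basic method* [8, Algorithm 1 and Section 4.1] uses a constant $b_k=\beta$ in step 1. The method `SCS` [8, Algorithm 3] uses (2) and $b_k=\beta\eta_k$. For $k\ge1$, its steplength $\eta_k$ is the quotient
$$
\frac{\|v_k\|^2}{v_k^\top(\nabla f(x_k)-\nabla f(x_{k-1}))}
$$
truncated to $[\eta_{\min},\eta_{\max}]$. When the projection in (2) is active, `SCS` also reduces $b_k$ until $x_k+s_k\in\Omega$.

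We call the iterates appearing in $R_k$ the *window* of iteration $k$. By (3), $\{R_k\}$ is non-increasing, and by definition
$$
R_{k+M+1}=\max_{k\le l\le k+M}f(x_{l+1}).\tag{4}
$$
For $t\in[0,1]$ we can also write
$$
\gamma_k(t)=x_k+\tau_k(t)d_k+t^2b_kv_k,\qquad t-t^2\le\tau_k(t)\le\max\{1,\alpha\}\,t.\tag{5}
$$

Our positive results use the following assumption.

**Assumption 1.** There exists $t_\Omega\in(0,1]$ such that $\gamma_k(t)\in\Omega$ for all $k$ and all $t\in[0,t_\Omega]$.

**Lemma 2.2.** *Assumption 1 holds with $t_\Omega=1$ if $x_k+s_k\in\Omega$ for all $k$. If $\varepsilon_k\ge\varepsilon>0$ for all $k$, it holds with $t_\Omega$ depending only on $g$, $\alpha$, $B$, $\tilde t$ and $\varepsilon$.*

The proof is in Appendix A. The tolerances in the experiments of [8] tend to zero, so the second statement does not cover them. All our examples fall under the first statement and are valid for arbitrary tolerances.

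## 3. Lower Bounds for the Non-monotone Curve Search Method

In this section, $\delta$, $\tilde t$ and $\{\varepsilon_k\}$ are arbitrary.

### 3.1. The Spectral Method

We take the values used in [8, Section 5.1],
$$
\alpha=0.999,\qquad\beta=0.9,\qquad\eta_{\min}=10^{-3},\qquad\eta_{\max}=10^3,\tag{6}
$$
and the one-dimensional case $\Omega=[-10,10]$ of the spherical feasible set tested there. The next result covers the values $M=10$ and $\sigma=10^{-7}$ of those experiments.

**Proposition 3.1.** *There exist absolute constants $c,\epsilon_0>0$ with the following property. Consider `SCS` on $\Omega=[-10,10]$ with parameters (6), $\eta_0\in[10^{-3},10^{-1}]$, $M\ge4$ and $\sigma\le1/10$. Let $0<\epsilon\le\epsilon_0$.*

*(i) There are a $\frac1{40}$-strongly convex function with $7$-Lipschitz gradient and a starting point for which $\{x_k\}$ has five accumulation points, four of them nonstationary, and $N_\epsilon\ge cM/(\sigma\epsilon)$.*

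*(ii) There are a convex function with $7$-Lipschitz gradient and a starting point for which $N_\epsilon\ge cM/(\sigma\epsilon^2)$.*

**Proof.** We look for $f=\beta F$, where $F(x)=\int_0^xG$. Let $G_k=G(x_k)$ and $\lambda_k=(G_k-G_{k-1})/v_k$. If no truncation, projection or reset occurs at an iteration $k\ge1$, then
$$
\eta_k=\frac1{\beta\lambda_k},\qquad d_k=-\frac{G_k}{\lambda_k},\qquad\Delta_k=\frac{\beta G_k^2}{\lambda_k}.
$$
In this case, $x_{k+1}=x_k+s_k$ is equivalent to
$$
v_{k+1}(G_k-G_{k-1})=v_k(v_k-\alpha G_k).\tag{7}
$$

*Step 1: a cycle through the minimizer.* Consider the periodic sequence
$$
(\xi_0,\xi_1,\xi_2,\xi_3,\xi_4)=(0,-4,-2,1,A),\qquad A\in[\tfrac18,\tfrac17],
$$
with values $y_i$ of $G$ at $\xi_i$ and $y_0=0$. Equation (7) at $\xi_1,\dots,\xi_4$ gives
$$
y_1=\frac{16}{2-4\alpha}=-8.0160\ldots,\qquad y_2=\frac{3y_1+4}{3+2\alpha}=-4.0112\ldots,
$$
$$
y_3=\frac{9-(1-A)y_2}{A-1+3\alpha},\qquad y_4=\frac{Ay_3-(1-A)^2}{A+\alpha(1-A)}.
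$$
At $\xi_0$ it reads $4y_4=A^2$, that is,
$$
\Psi(A):=Ay_3-(1-A)^2-\tfrac14A^2\big(A+\alpha(1-A)\big)=0.
$$
On $[\frac18,\frac17]$ we have $5.8\le y_3\le5.9$ and
$$
\frac{dy_3}{dA}=\frac{y_2-y_3}{A-1+3\alpha}\in[-5,0].
$$
Hence
$$
\Psi(\tfrac18)<\tfrac{5.9}8-\tfrac{49}{64}<0,\qquad
\Psi(\tfrac17)\ge\tfrac{5.8}7-\tfrac{36}{49}-\tfrac1{196}>0,\qquad\Psi'>5.
$$
Thus $\Psi$ has a simple root in this interval, and we fix $A$ to be that root.

The polygon through the five points $(\xi_i,y_i)$, read from left to right, has slopes $2.002\ldots$, $2.005\ldots$, $A/4$ and a number in $[6.6,6.9]$. These slopes and the four ratios $y_i/\xi_i$, $i\ge1$, all lie in $[\frac1{32},6.9]$.

*Step 2: a slow drift.* For $(r,z,r',z')$ near $(1,0,1,0)$, consider the seven consecutive points
$$
z,\quad-4r,\quad-2r,\quad r,\quad\hat A,\quad z',\quad-4r',
$$
and assign to $G$ the value $z$ at $z$ and the value $z'$ at $z'$. Equation (7) at the second to fifth points determines the values of $G$ there. Equation (7) at $z'$ is then one equation for $\hat A$.

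Since $A$ is a simple root, the implicit function theorem gives a locally unique smooth solution $\hat A(r,z,r',z')$. As (7) is homogeneous, the solution at $(r,0,r,0)$ is the cycle of Step 1, with all points and values multiplied by $r$.

Let $\theta>0$ be a sufficiently small absolute constant and $K=\lfloor(M+1)/5\rfloor$. Take
$$
0<\zeta\le\theta^2,\qquad q=1-\frac{\sigma\zeta^2}{K\theta^2}.\tag{8}
$$
For $u\in[0,1]$, put
$$
(r,z,r',z')=(1+\theta u,\ \zeta u,\ 1+\theta qu,\ \zeta qu).
$$
Denote the first five points and their values by $(X_i(u),Y_i(u))$, $i=0,\dots,4$. In particular, $X_0(u)=Y_0(u)=\zeta u$ and $X_1(u)=-4(1+\theta u)$.

The derivative of the parameter vector with respect to $u$ is $\theta[(1,0,1,0)+O(\theta)]$. Therefore
$$
(X_i'(u),Y_i'(u))=\theta\big[(\xi_i,y_i)+O(\theta)\big],\qquad i=1,\dots,4,
$$
uniformly in $u$, $\zeta$, $\sigma$ and $M$. So each of the five curves is a graph with slopes in $[\frac1{35},7]$, over an interval of length $O(\theta)$ with endpoint $\xi_i$.

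For $k=5j+i\ge1$, with $0\le i\le4$, define
$$
(x_k,G_k)=(X_i(q^j),Y_i(q^j)).
$$
By construction, (7) holds for all $k\ge2$.

*Step 3: the starting point and the function.* Set $x_0=x_1-p$ and $G_0=-p/(\beta\eta_0)$, so that $x_0+d_0=x_1$. Equation (7) for $k=1$ becomes
$$
v_2\Big(G_1+\frac p{\beta\eta_0}\Big)=p(p-\alpha G_1).
$$
Here $v_2=2+2\theta$, $G_1\in[-8.1,-8]$ and $\beta\eta_0\le0.09$. The left side is smaller than the right side at $p=0$ and larger at $p=2$. We choose a root $p\in(0,2)$. Then
$$
\lambda_1=\frac{p-\alpha G_1}{v_2}\in[3,6],\qquad 8\le|G_0|\le21,\qquad p=\beta\eta_0|G_0|\ge0.007.
$$

Define $G$ by joining the point $(x_0,G_0)$ and the five curves with segments, and extend it to $\mathbb R$ with slope $1$. By Step 1, for small $\theta$ all slopes of $G$ lie in $[\frac1{35},7]$. Thus $f$ has the regularity stated in (i), and its only stationary point is $0$. Integration gives $F(-4)\approx16.0$, $F(-2)\approx4.0$ and $F(1)<3$, so that
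$$
G\le-8\ \text{ and }\ F\ge13\ \text{ on }(-\infty,-4],\qquad F\le5\ \text{ on }[-2-2\theta,1+\theta].\tag{9}
$$

*Step 4: `SCS` generates this sequence.* Since $\lambda_k\in[\frac1{35},7]$, the spectral quotient is never truncated. If $k$ is not a multiple of $5$, then $\lambda_k\ge2$ and $|G_k|\le8.1$. If $k=5j\ge5$, then $G_k=\zeta q^j$. Hence $|x_k|\le4.1$ and $|G_k/\lambda_k|\le4.1$ for all $k\ge1$, and the projection is never active. The trial points $x_k+s_k=x_{k+1}$ are feasible. So, for $k\ge1$, the momentum is neither reset nor reduced.

It remains to verify (3) with $t=1$. We divide it by $\beta$ and distinguish four cases.

(a) For $k=0$, we have $F(x_0)-F(x_1)\ge8p\ge\sigma|G_0|p$, which is the required decrease.

(b) For $k=5j+i$ with $1\le i\le4$, the window contains $x_{5j+1}$. By (9), $F(x_{5j+1})-F(x_{k+1})\ge8$, whereas $\sigma G_k^2/\lambda_k\le3.3$.

(c) For $k=5j$ with $j\ge K$, the window contains $x_{5(j-K)+1}$, because $5K-1\le M$. By (8) and (9),
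$$
F(x_{5(j-K)+1})-F(x_{k+1})\ge32\theta(q^{j-K}-q^j)\ge32\theta K(1-q)q^j=\frac{32\sigma\zeta^2q^j}\theta.
$$
This exceeds $\sigma G_k^2/\lambda_k$, which is at most $35\sigma\zeta^2q^{2j}$.

(d) For $k=5j$ with $1\le j<K$, the window contains $x_0$, and $F(x_0)-F(x_{k+1})\ge8p\ge35\sigma\zeta^2$.

Every unit step is therefore accepted. No iterate is stationary, and the accumulation points are $\xi_0,\dots,\xi_4$.

*Step 5: the number of iterations.* Bernoulli's inequality gives $q^j\ge\frac12$ whenever
$$
j\le J:=\frac{K\theta^2}{2\sigma\zeta^2}.\tag{10}
$$
Thus all iterates with $k\le5J$ lie outside $(-2,\zeta/2)$ and satisfy $f(x_k)-f^\star\ge\beta\zeta^2/8$. Since $K\ge M/8$, the choice $\zeta=3\sqrt\epsilon$ proves (i).

For (ii), replace $G$ on $[-2,\zeta/2]$ by the polygon through
$$
(-2,y_2),\qquad(-1,0),\qquad(\zeta/2,\zeta/2).
$$
The new function is convex, has $7$-Lipschitz gradient, and is minimized at $-1$. Now $F(-4)\approx14.0$ and $F(-2)\approx2.0$, so (9) still holds. The gradients at the iterates with $k\le5J$ are unchanged, so by Step 4 the method still generates these iterates. They satisfy $f(x_k)-f^\star\ge\beta\zeta/4$, and the choice $\zeta=5\epsilon$ completes the proof. ∎

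**Remark 1.** In both examples, $|f'(x_k)|\ge\beta\zeta/2$ for all $k\le5J$. A stopping test $|f'(x_k)|\le\epsilon$ can therefore require order $M/(\sigma\epsilon^2)$ iterations even under strong convexity. The dynamic update of $\beta$ in [8, Section 5.1] does not affect the examples, since it acts only after a reduction of the momentum.

### 3.2. The Basic Method with Constant Steplength

In the previous example, the spectral rescaling makes $b_k$ large once per cycle. We now show that any positive momentum is enough, provided the condition number may depend on the parameters.

**Proposition 3.2.** *Let $\alpha,\beta,\eta>0$, and consider the basic method with directions (2) and $\eta_k=\eta$. There exist an interval $\Omega$ and positive constants $\mu,L,\sigma_0,\epsilon_0,c$, depending only on $\alpha,\beta,\eta$, such that the following hold for $M\ge2$, $\sigma\le\sigma_0$ and $0<\epsilon\le\epsilon_0$.*

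*(i) For some $\mu$-strongly convex function with $L$-Lipschitz gradient and some starting point, $\{x_k\}$ has two nonstationary accumulation points and $N_\epsilon\ge cM/(\sigma\epsilon)$.*

*(ii) For some convex function with $L$-Lipschitz gradient and some starting point, $N_\epsilon\ge cM/(\sigma\epsilon^2)$.*

**Proof.** Write $f=F/(\alpha\eta)$ with $F(x)=\int_0^xG$, so that $d_k=-G_k/\alpha$ when the projection is inactive. We prescribe
$$
x_0=-\beta r_0,\qquad x_{3j-2}=r_j+\zeta_j,\qquad x_{3j-1}=\zeta_j,\qquad x_{3j}=-\beta r_j\qquad(j\ge1).\tag{11}
$$
Unit steps produce this sequence if $G_0=\alpha(x_0-x_1)$ and $G_k=x_k-x_{k+1}+\beta v_k$ for $k\ge1$, that is,
$$
\begin{aligned}
G_{3j-2}&=(1+\beta)r_j+\beta^2r_{j-1}+\beta\zeta_j,\\
G_{3j-1}&=\zeta_j,\\
G_{3j}&=-\beta(1+\beta)r_j-r_{j+1}-\beta\zeta_j-\zeta_{j+1}.
\end{aligned}\tag{12}
$$

Let $h=1+\beta+\beta^2$ and $K=\lfloor(M+1)/3\rfloor$. Take $\theta$ small in terms of $\alpha$ and $\beta$, take $\zeta$ and $q$ as in (8), and set
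$$
r_0=2+\frac{2h}{\alpha\beta},\qquad r_j=1+\theta(q^j+2^{-j}),\qquad\zeta_j=\zeta q^j\qquad(j\ge1).
$$
Then $|G_k|\le\Gamma$ for a constant $\Gamma$ depending only on $\alpha$ and $\beta$. We can therefore fix an interval $\Omega$ containing all the points $x_k$ and $x_k-G_k/\alpha$.

Let $\rho_j=r_j-r_{j+1}$. We have $\frac12\le\rho_0\le r_0$, $\rho_1\ge\theta/4$ and, for $j\ge1$,
$$
\rho_j/2\le\rho_{j+1}\le\rho_j,\qquad0<\zeta_j-\zeta_{j+1}\le\rho_j.
$$
By (11) and (12), the quotients $(G_k-G_{k+3})/(x_k-x_{k+3})$, $k\ge1$, lie between two positive constants depending only on $\alpha,\beta,\theta$. The same holds for $k=0$, because $G_0\le-2h$ and $G_3=-h+O(\theta)$.

The nodes $(x_k,G_k)$ in the three residue classes converge monotonically to $(1,h)$, $(0,0)$ and $(-\beta,-h)$. Add these three limits and the node $(1-\omega,\omega h)$, where $\omega=\min\{1,\beta\}/8$. Interpolate linearly and extend with slope $1$. The slopes of the resulting $G$ lie between positive constants independent of $\zeta$, $\sigma$ and $M$. Moreover,
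$$
F(-\beta)=\beta h/2,\qquad F(1)\le2\omega h\le\beta h/4.
$$

We now check (3), which asks for a decrease of $\sigma G_k^2/\alpha$ in $F$. If $k\equiv0$ or $1\pmod3$, the window contains a point to the left of $-\beta$, and $x_{k+1}\in[0,x_1]$. The decrease is thus at least
$$
F(-\beta)-F(1)-3\theta\Gamma\ge\beta h/16.\tag{13}
$$
This suffices for $\sigma\le\sigma_0:=\min\{\frac12,\alpha\beta h/(16\Gamma^2)\}$.

If $k=3j-1$, the window contains $x_{3l}$ with $l=\max\{0,j-K\}$. For $l\ge1$ we have
$$
r_l-r_j\ge\theta K(1-q)q^j=\sigma\zeta^2q^j/\theta.
$$
For $l=0$ the same bound follows from $\rho_0\ge\frac12$. Since $G\le-h$ to the left of $-\beta$, the decrease is at least $\beta h\sigma\zeta^2q^j/\theta$. This is at least $\sigma\zeta_j^2/\alpha$ when $\theta\le\alpha\beta$.

The method therefore generates (11), whose accumulation points $1$ and $-\beta$ are nonstationary. With $J$ as in (10), the iterates with $k\le3J-2$ lie outside $(-\beta,\zeta/2)$, and there $F\ge\zeta^2/8$. Taking $\zeta$ proportional to $\sqrt\epsilon$ proves (i).

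For (ii), replace $G$ on $[-\beta,\zeta/2]$ by the polygon through $(-\beta,-h)$, $(-\beta/4,0)$ and $(\zeta/2,\zeta/2)$. Then $F(-\beta)=3\beta h/8-O(\zeta)$ and $F(1)$ changes by $O(\zeta^2)$, so (13) remains valid. The iterates with $k\le3J-2$ are unchanged and satisfy $F(x_k)-\min F\ge\beta\zeta/16$. We conclude by taking $\zeta$ proportional to $\epsilon$. ∎

## 4. Complexity Analysis

In this section we show that the bounds of Section 3 have the right order. We assume that $f$ is convex with $L$-Lipschitz gradient on $\Omega$, that the directions are given by (2), that $\sigma\le\frac12$, and that Assumption 1 holds. We write
$$
e_k=f(x_k)-f^\star,\qquad E_k=R_k-f^\star.
$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L$, $\max_\Omega\|\nabla f\|$, the diameter of $\Omega$, $\alpha$, $B$, $\delta$, $\eta_{\min}$, $\eta_{\max}$, $t_\Omega$ and, when present, the strong convexity modulus. In particular, they do not depend on $M$, $\sigma$ or $\epsilon$.

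We start with three one-step estimates, proved in Appendix A.

**Lemma 4.1.** *For all $k$ and all $y\in\Omega$,*
$$
\|d_k\|^2\le C\Delta_k,\qquad\nabla f(x_k)^\top(x_k-y)\le\Delta_k+C\sqrt{\Delta_k}\,\|x_k-y\|,\tag{14}
$$
$$
t_k\ge c\min\{1,\sqrt{\Delta_k}/\|v_k\|\},\tag{15}
$$
$$
e_{k+1}\le e_k+C\big(\Delta_k+t_k^4\|v_k\|^2\big).\tag{16}
$$
*The minimum in (15) is read as $1$ if $v_k=0$.*

**Proposition 4.2.** *Under the assumptions of this section, let $0<\epsilon\le\frac12$.*

*(i) We have $N_\epsilon\le C(M+1)/(\sigma\epsilon^2)$.*

*(ii) If $f$ is $\mu$-strongly convex, then $N_\epsilon\le C(M+1)/(\sigma\epsilon)$.*

*(iii) If $f$ is $\mu$-strongly convex, and either $B<\sqrt{\mu/L}$ or $M=0$, then $N_\epsilon\le C(M+1)\sigma^{-1}\log(1/\epsilon)$.*

**Proof.** Let $x^\star$ be a minimizer and let $k<N_\epsilon$, so that $E_k\ge e_k>\epsilon$.

(i) The quantities $\Delta_k$, $E_k$ and $\|v_k\|$ are bounded by $C$. Convexity and (14) with $y=x^\star$ give $e_k\le C\sqrt{\Delta_k}$. By Lemma 4.1,
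$$
\Delta_k\ge c\epsilon^2,\qquad t_k\ge c\sqrt{\Delta_k},\qquad e_{k+1}\le C\big(\sqrt{\Delta_k}+t_k^4\big).
$$
If $e_{k+1}>E_k/2$, then either $\sqrt{\Delta_k}\ge cE_k$ or $t_k\ge cE_k^{1/4}$. In the first case $t_k\Delta_k\ge cE_k^3$, and in the second $t_k\Delta_k\ge cE_k^{1/4}\epsilon^2$. By (3),
$$
e_{k+1}\le E_k-c\sigma\min\{E_k^3,\ E_k^{1/4}\epsilon^2\}.
$$
Since $E_k$ is bounded, this also holds when $e_{k+1}\le E_k/2$.

Let $u=2^i\epsilon\le E_0$ with $i\ge0$. The indices $k<N_\epsilon$ with $u<E_k\le2u$ are consecutive. By (4), $E_k$ decreases by at least $c\sigma\min\{u^3,u^{1/4}\epsilon^2\}$ over any $M+1$ consecutive such indices. Their number is therefore at most
$$
C(M+1)\sigma^{-1}\big(u^{-2}+u^{3/4}\epsilon^{-2}\big).
$$
Summing over $i$ proves (i).

(ii) The case $M=0$ follows from (iii), so let $M\ge1$. Strong convexity and (14) give
$$
e_k\le\Delta_k+C\sqrt{\Delta_k}\,\|x_k-x^\star\|-\tfrac\mu2\|x_k-x^\star\|^2\le C\Delta_k.\tag{17}
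$$
Also, $\|x_l-x^\star\|^2\le2e_l/\mu$ for all $l$, so $\|v_k\|^2\le8E_k/\mu$. Hence
$$
t_k\ge c\min\{1,\sqrt{\Delta_k/E_k}\},\qquad e_{k+1}\le C(\Delta_k+t_k^4E_k).\tag{18}
$$
If $e_{k+1}>E_k/2$, the second inequality gives $t_k\ge c$ or $\Delta_k\ge cE_k$. By the first inequality, $t_k\ge c$ in both cases. Then (3) and (17) yield
$$
e_{k+1}\le E_k-c\sigma\epsilon,
$$
which also holds if $e_{k+1}\le E_k/2$. The claim follows from (4).

(iii) Suppose first that $M\ge1$ and $\chi:=B^2L/\mu<1$. By (14) with $y=x_{k-1}$,
$$
\nabla f(x_k)^\top v_k\le W_k:=\Delta_k+C\sqrt{\Delta_kE_k}.
$$
Strong convexity gives
$$
\tfrac\mu2\|v_k\|^2\le e_{k-1}-e_k+\nabla f(x_k)^\top v_k\le E_k+W_k,
$$
where $x_{-1}=x_0$. By (5), the descent lemma and (17),
$$
e_{k+1}\le e_k+BW_k+\tfrac L2\big(C\sqrt{\Delta_k}+B\|v_k\|\big)^2\le\chi E_k+C\big(\Delta_k+\sqrt{\Delta_kE_k}\big).
$$
If $\Delta_k/E_k$ is below a suitable constant, then $e_{k+1}\le\frac{1+\chi}2E_k$. Otherwise $t_k\ge c$ by (18), and we apply (3). In both cases $e_{k+1}\le(1-c\sigma)E_k$, and (4) gives the claim.

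Finally, let $M=0$ and $k\ge1$. Then $\|v_k\|^2\le8e_{k-1}/\mu$. If $e_k>e_{k-1}/2$, then (15) and (17) give $t_k\ge c$, so $e_{k+1}\le(1-c\sigma)e_k$. Otherwise $e_{k+1}\le e_{k-1}/2$. The error thus contracts by a factor $1-c\sigma$ every two iterations. ∎

The examples of Section 3 satisfy Assumption 1 with $t_\Omega=1$, and their problem constants do not depend on $M$, $\sigma$ or $\epsilon$. Parts (i) and (ii) are therefore tight in these three quantities. Part (iii) shows that, under Assumption 1, the loss of linear convergence requires both momentum and non-monotonicity.

## 5. A Threshold for the Momentum Parameter

In our examples, the momentum carries the iterate through a stationary point and up to a higher level than the one it came from. We now show that this is the only obstruction to the stronger result expected in [8], under Assumption 1 and the following condition. Convexity is no longer assumed.

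**Assumption 2.** The directions are gradient-related, and $d_k\to0$ along every subsequence of iterates converging to a stationary point.

The directions (2) satisfy this assumption by continuity of the projection.

**Definition 5.1.** The *momentum threshold* $\beta^\star\in[0,\infty]$ of problem (1) is the infimum of all $b>0$ for which there exist a stationary point $z$ and a vector $w$ such that
$$
z+w\in\Omega,\qquad z-bw\in\Omega,\qquad f(z-bw)>f(z),\qquad f(z-bw)\ge f(z+w).\tag{19}
$$
If there is no such $b$, then $\beta^\star=\infty$.

For convex problems, $\beta^\star$ measures the symmetry of the level sets about the minimizers, in the spirit of the symmetry function of a convex set [1]. The next proof adapts the backward induction of [11].

**Proposition 5.2.** *Let Assumptions 1 and 2 hold and let $B<\beta^\star$. Then every accumulation point of $\{x_k\}$ is stationary.*

**Proof.** Let $R=\lim R_k$, and let $x_k\to z_0$ along a subsequence. Refining it, we may assume that $x_{k+i}\to z_i$ for $-1\le i\le M+1$, and that $t_{k+i}^2b_{k+i}\to\bar b_i\in[0,B]$ for $0\le i\le M$. We have $f(z_i)\le R$ for all $i$. By (4), $f(z_l)=R$ for some $l\in\{1,\dots,M+1\}$.

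We claim that, for $0\le i\le M$, the equality $f(z_{i+1})=R$ implies that $z_i$ is stationary and $f(z_i)=R$. Applying the claim for $i=l-1,\dots,0$ proves the proposition.

If $f(z_{i+1})=R$, then (3) gives $t_{k+i}\Delta_{k+i}\to0$. The sequences $\{d_k\}$ and $\{s_k\}$ are bounded, and $\nabla f$ is uniformly continuous on $\Omega$. By Assumption 1, for small $t$ the point $\gamma_k(t)$ is feasible and
$$
f(\gamma_k(t))=f(x_k)-t\Delta_k+o(t),
$$
uniformly in $k$. If $z_i$ were nonstationary, $\Delta_{k+i}$ would be bounded away from zero. By this expansion, so would $t_{k+i}$, which is a contradiction.

Hence $z_i$ is stationary and $d_{k+i}\to0$. By (5), $z_{i+1}=z_i-\bar b_iw$ with $w=z_{i-1}-z_i$. Thus
$$
f(z_i-\bar b_iw)=R\ge f(z_i+w).
$$
If $f(z_i)<R$, then $\bar b_i>0$ and (19) holds with $b=\bar b_i<\beta^\star$, which is impossible. This proves the claim. ∎

The converse holds for each individual convex problem with a unique minimizer. Unlike the results of Section 3, it uses the freedom in the directions and in $\alpha$ that [8, Proposition 4.2] allows.

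**Proposition 5.3.** *Let $f$ be convex with a unique minimizer $x^\star$ over $\Omega$, let $\beta>\beta^\star$, and let $M\ge2$. For all sufficiently large $\alpha$ and sufficiently small $\sigma$, the basic method has a run that satisfies Assumptions 1 and 2 and has two nonstationary accumulation points.*

*If $f$ is also strongly convex with Lipschitz gradient, there is $c>0$ such that, for every small $\epsilon$, the run can be chosen with $N_\epsilon\ge c/\epsilon$. If in addition $n=1$, its directions have the form (2), with $\eta_{\min}$ and $\eta_{\max}$ independent of $\epsilon$.*

**Proof.** Take $b<\beta$ and $w_0$ satisfying (19) with $z=x^\star$. Put $w=(b/\beta)w_0$ and $\varphi(u)=f(x^\star+uw)-f^\star$. By convexity and uniqueness of the minimizer,
$$
\varphi(-\beta)\ge\varphi(\beta/b)>\varphi(1).
$$
After shortening $w$ slightly, we still have $\varphi(-\beta)>\varphi(1)$, and $x^\star+uw$ is feasible for $u$ in a neighborhood of $[-\beta,1]$. We identify this point with the number $u$. Note that $\varphi'(0)=0$ and $u\varphi'(u)>0$ for $u\ne0$.

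Fix a small $\theta>0$ and let $0<\zeta\le\theta$. Define the iterates by (11), with
$$
q=1-\zeta\varphi'(\zeta),\qquad r_j=1+\theta q^j\quad(j\ge0),\qquad\zeta_j=\zeta q^j.
$$
Let $d_0=x_1-x_0$ and, for $k\ge1$, let $d_k=-(G_k/\alpha)w$, with the numbers $G_k$ given by (12). Then $x_k+s_k=x_{k+1}$ is feasible, so Assumption 1 holds.

For $k\ge1$, the ratio of $G_k$ to the coordinate of $x_k$ is close to $h$, $1$ or $h/\beta$, where $h=1+\beta+\beta^2$. For large $\alpha$, we therefore have
$$
d_k=-\nu_k(x_k-x^\star),\qquad\frac1{2\alpha}\le\nu_k\le1.
$$
Consequently $x_k+d_k\in\Omega$, $\Delta_k\ge\nu_k(f(x_k)-f^\star)$, and Assumption 2 holds.

We check (3) with $t=1$. If $k\equiv0$ or $1\pmod3$, then $R_k-f(x_{k+1})\ge(\varphi(-\beta)-\varphi(1))/2$, while $\Delta_k$ is bounded independently of $\alpha$ and $\zeta$. If $k=3j-1$, the window contains $x_{3j-3}$, so
$$
R_k-f(x_{k+1})\ge\beta\theta|\varphi'(-\beta)|(1-q)q^j,\qquad\Delta_k=\frac{\zeta_j\varphi'(\zeta_j)}\alpha\le(1-q)q^j.
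$$
All unit steps are thus accepted when $\sigma$ is below a constant independent of $\alpha$ and $\zeta$. The points $x^\star+w$ and $x^\star-\beta w$ are nonstationary accumulation points.

If $f$ is strongly convex with Lipschitz gradient, then $\varphi(u)\ge cu^2$ and $1-q\le C\zeta^2$. As in (10), the first $c/\zeta^2$ iterates have error at least $c\zeta^2$. Taking $\zeta$ proportional to $\sqrt\epsilon$ gives the bound on $N_\epsilon$. If $n=1$, then $f'(x^\star)=0$ and $f'(x_k)/(x_k-x^\star)\in[\mu,L]$, which gives the last statement. ∎

**Example 5.4.** In (19), the point $z$ lies inside a feasible segment with direction $w\neq0$, so $\nabla f(z)^\top w=0$. This has three consequences.

(a) If every stationary point is an extreme point of $\Omega$, then $\beta^\star=\infty$. This is the case when $\Omega$ is a ball or an ellipsoid and $\nabla f$ does not vanish in its interior. Under Assumption 1, all accumulation points of `SCS` are then stationary.

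(b) If $f$ is quadratic, possibly indefinite, then $f(z-bw)-f(z)=b^2(f(z+w)-f(z))$. Hence $\beta^\star\ge1$.

(c) If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, then (19) implies $Lb^2\ge\mu$. Hence $\beta^\star\ge\sqrt{\mu/L}$. Equality holds on $\Omega=[-1,1]$ for
$$
f(x)=\tfrac\mu2\max\{x,0\}^2+\tfrac L2\min\{x,0\}^2.
$$
By Proposition 5.3, the bound $\sqrt{\mu/L}$ in Proposition 4.2(iii) cannot be increased. As $B$ crosses it, the worst-case order of $N_\epsilon$ over all admissible parameters and steplengths jumps from at most $\log(1/\epsilon)$ to $1/\epsilon$.

## 6. Conclusions

We have shown that the non-monotone heavy-ball type curve search method can have nonstationary accumulation points on strongly convex problems. With projected gradient directions and uniformly feasible curves, its worst-case complexity has order $M/(\sigma\epsilon)$ on smooth strongly convex problems and $M/(\sigma\epsilon^2)$ on smooth convex ones. The stronger convergence result expected in [8] does hold below the threshold $\beta^\star$, under Assumptions 1 and 2.

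The examples are finely tuned and do not contradict the good practical performance reported in [8]. They exploit the absence of the momentum from the decrease term. A term that controls the whole step, as in [14], excludes them. We have not settled the boundary case $B=\beta^\star$, or the complexity when Assumption 1 fails.

## Appendix A. Supplementary Proofs

### Proof of Lemma 2.2

As observed in [7, 8],
$$
\gamma_k(t)=(1-t)^2x_k+2t(1-t)\big(x_k+\tfrac12d_k\big)+t^2(x_k+s_k).
$$
The first two points in this convex combination are feasible. Hence every constraint satisfied by $x_k+s_k$ is satisfied along the whole curve. This proves the first statement.

For the second, by step 2 of the method it remains to consider the indices $i$ with $g_i(x_k+\tilde td_k)<-\varepsilon$. Let $D$ be the diameter of $\Omega$, and let $\Lambda$ be a common Lipschitz constant of the $g_i$ on the set of points within distance $BD$ of $\Omega$.

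If $t\le\min\{\frac12,\tilde t/\max\{1,\alpha\}\}$, then (5) gives $t/2\le\tau_k(t)\le\tilde t$. By convexity, $g_i(x_k+\tau_k(t)d_k)\le-\varepsilon t/2$. Therefore
$$
g_i(\gamma_k(t))\le-\varepsilon t/2+\Lambda BDt^2,
$$
which is nonpositive when $2\Lambda BDt\le\varepsilon$. ∎

### Proof of Lemma 4.1

The variational inequality for the projection in (2) gives, for all $y\in\Omega$,
$$
\nabla f(x_k)^\top(x_k-y)\le\Delta_k+\frac{d_k^\top(y-x_k)-\|d_k\|^2}{\eta_k}.
$$
The choice $y=x_k$ yields $\|d_k\|^2\le\eta_k\Delta_k$. The Cauchy–Schwarz inequality then gives (14).

Let $t\in[0,1]$ be such that $\gamma_k(t)\in\Omega$. By the descent lemma, (5), and (14) with $y=x_k-v_k$,
$$
\begin{aligned}
f(\gamma_k(t))&\le f(x_k)-\tau_k(t)\Delta_k+t^2b_k\nabla f(x_k)^\top v_k+\tfrac L2\|\tau_k(t)d_k+t^2b_kv_k\|^2\\
&\le f(x_k)-t\Delta_k+C\big(t^2\Delta_k+t^2\sqrt{\Delta_k}\,\|v_k\|+t^4\|v_k\|^2\big).
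\end{aligned}
$$
Taking $t=t_k$ and using $2t^2\sqrt{\Delta_k}\,\|v_k\|\le\Delta_k+t^4\|v_k\|^2$ proves (16).

Now let $t\le c_0\min\{1,\sqrt{\Delta_k}/\|v_k\|\}$, with $c_0\le t_\Omega$. Then $\gamma_k(t)$ is feasible, and the expression in parentheses is at most $3c_0t\Delta_k$. For small $c_0$ we obtain $f(\gamma_k(t))\le f(x_k)-t\Delta_k/2$, which implies (3) because $\sigma\le\frac12$. The backtracking therefore stops at some $t_k\ge\delta c_0\min\{1,\sqrt{\Delta_k}/\|v_k\|\}$, which is (15). ∎
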